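# How often can a larger scenario tree fail? Non-monotonicity of the SAA method for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample complexity of the Sample Average Approximation (SAA) method is defined by requiring success for *all* sufficiently large samples, because the probability of success may decrease when the sample grows. In this work we determine how badly, and how often, it can decrease for problems with $T\ge3$ stages. We first show that, essentially wherever the usual sample size estimates do not force success, this probability can be an arbitrary function of the shape of the scenario tree. For exact solutions this happens even in linear programs. We then count *reversals*, in which all $\delta$-optimal SAA solutions are $\epsilon$-optimal for one tree, while exact solutions are not for a larger tree. For problems of dimension $n$ and cost scale $M$, the largest number of reversals along trees that grow at every stage is, up to constant factors,

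$$\min\left\{\frac{nM^2T^2}{\epsilon^2},\ \left(\frac{nM^2T^2}{\delta^2}\right)^{1/3},\ \frac{MT}{\delta}\right\}.$$

For $\delta=\epsilon/2$ and moderate dimension, this is the cube root of the stage sample size that guarantees success. Linear programs of logarithmic dimension attain the same exponent.

**Keywords:** Stochastic programming, Sample average approximation, Scenario trees, Monotonicity, Complexity

## 1 Introduction

We study the $T$-stage stochastic program

$$\min_{x_1\in X_1}\{f(x_1):=F_1(x_1)+\mathcal Q_2(x_1)\},\tag{1}$$

with decisions $x_t\in\mathbb R^{n_t}$ and independent random vectors $\xi_2,\dots,\xi_T$. Here $\mathcal Q_{T+1}:=0$ and, for $t=2,\dots,T$,

$$Q_t(x_{t-1},\xi_t):=\inf_{x_t\in X_t(x_{t-1},\xi_t)}\{F_t(x_t,\xi_t)+\mathcal Q_{t+1}(x_t)\},\qquad \mathcal Q_t(x_{t-1}):=\mathbb E\,Q_t(x_{t-1},\xi_t).\tag{2}$$

Under *identical conditional sampling*, the SAA method draws $N_t$ independent copies $\xi_t^j$ of each $\xi_t$ and replaces the expectations in (2) by sample means. We call $\mathbf N=(N_2,\dots,N_T)$ a *tree*; it has $\prod_tN_t$ scenarios. Let $\hat f_{\mathbf N}$ be the resulting objective function, and let $v^*$ and $\hat v_{\mathbf N}$ be the minima of $f$ and $\hat f_{\mathbf N}$. Let $S^\epsilon$ be the set of $\epsilon$-minimizers of $f$, and $\hat S^\delta_{\mathbf N}$ the set of $\delta$-minimizers of $\hat f_{\mathbf N}$. For $0\le\delta<\epsilon$, the *success probability* is

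$$p_{\mathbf N}(\epsilon,\delta):=\mathbb P\big[\emptyset\ne\hat S^\delta_{\mathbf N}\subseteq S^\epsilon\big].\tag{3}$$

Shapiro [16] and Reaiche [10] showed that (3) is close to one when every $N_t$ is of order $\sigma^2nT^2/(\epsilon-\delta)^2$, up to logarithms. Here $n$ bounds the dimensions and $\sigma$ measures the variability of the costs. A lower bound on the number of scenarios was derived in [11].

In [10, Example 1] it was observed that (3) need not be monotone: for the sample median, two observations can be worse than one. For this reason the sample complexity is defined there through the trees $\mathbf N$ such that *every* $\mathbf N'\ge\mathbf N$ succeeds. This raises the question that we address. *What does the success of one tree imply about larger trees, and how many times can success be lost?*

The closest related results concern single-stage empirical risk minimization. In [6] it was shown that the expected risk can increase at any prescribed sample size, and curves that oscillate forever are discussed in [5]. Monotone modifications of learning rules were built in [2, 8], and monotonicity of some maximum likelihood estimators was proved in [14]. In [3] the risk of linear regression is made to follow a prescribed pattern as the *dimension* grows. We know of no earlier result that describes the possible functions (3) or counts their reversals.

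Section 2 contains the definitions. In Section 3 we show that (3) can be prescribed freely below the usual sample size estimate (Theorem 1). In Section 4 we show that every reversal consumes part of the bias of $\hat v_{\mathbf N}$ (Theorem 2). We deduce the exact order of the number of reversals (Theorem 3) and then treat linear programs (Theorem 4). The concluding remarks are followed by two technical appendices.

## 2 Success Probabilities and Reversals

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $\mathcal C(T,n,M)$ be the class of instances of (1) that satisfy the following conditions.

**(C1)** The costs $F_t$ are continuous, the multifunctions $X_t$ are measurable, $X_1$ is nonempty and compact, and $n_t\le n$ for all $t$.

**(C2)** There are compact sets $\mathcal X_1=X_1,\mathcal X_2,\dots,\mathcal X_T$, with diameters $D_t$, such that each $X_t(\cdot,\xi_t)$ is continuous on $\mathcal X_{t-1}$ and has nonempty closed values contained in $\mathcal X_t$.

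**(C3)** For $t\le T-1$, the function $Q_{t+1}(x,\xi_{t+1})$ is integrable for each $x\in\mathcal X_t$ and is $L_t$-Lipschitz in $x$ on $\mathcal X_t$, with $L_tD_t\le M$.

These are essentially the conditions of [10, Section 3], with nonrandom Lipschitz constants as in [16]. We omit the sub-Gaussian condition imposed there. Our upper bounds do not need it, and our examples satisfy it because their costs are bounded. By Berge's theorem, $f$ and $\hat f_{\mathbf N}$ are continuous on $X_1$, so the solution sets are nonempty and compact. An instance is *linear* if, for each value of the data, its costs are linear and its constraints polyhedral.

Throughout, $\alpha\in(0,1/2)$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

**Definition 1** *(Sample Complexity [10])* The sample complexity $N(\epsilon,\delta,\alpha;\mathcal P)$ of an instance $\mathcal P$ is the least number of scenarios of a tree $\mathbf N$ such that $p_{\mathbf N'}(\epsilon,\delta)\ge1-\alpha$ for all $\mathbf N'\ge\mathbf N$.

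**Definition 2** *(Reversals)* A tree is *safe* if $p_{\mathbf N}(\epsilon,\delta)\ge1-\alpha$, and *failing* if $p_{\mathbf N}(\epsilon,0)\le\alpha$. A chain $\mathbf N^1\le\dots\le\mathbf N^{2k}$ *has $k$ reversals* if its odd terms are safe and its even terms are failing. Let $R_{\le}$ be the supremum of $k$ over all such chains and all instances in $\mathcal C(T,n,M)$. Let $R_<$ be the same supremum over chains in which every coordinate increases at every step.

A reversal is thus decisive. For the smaller tree every $\delta$-solution is acceptable, while for the larger tree even solving exactly is not enough.

For $k=2,3$ put

$$s_k(\mathbf N):=\sum_{t=k}^T\sqrt{\frac n{n+N_t}}.$$

The next proposition is a routine version of the estimates of [10, 16] for our class. It is proved in Appendix A.

**Proposition 1** *There is an absolute constant $C_0$ such that, for every instance in $\mathcal C(T,n,M)$ and every tree,*

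$$0\le v^*-\mathbb E\hat v_{\mathbf N}\le C_0M\,s_2(\mathbf N),\qquad 1-p_{\mathbf N}(\epsilon,\delta)\le\frac{C_0M\,s_2(\mathbf N)}{\epsilon-\delta}.\tag{4}$$

## 3 Arbitrary Success Probabilities for Multistage Problems

All our examples contain the following device. Fix $d\ge1$. For $t=3,\dots,T$, the vector $\xi_t$ has a component $\eta_t=U_te_{I_t}\in\mathbb R^d$. Here $U_t$ is uniform on $[-1,1]$, $I_t$ is uniform on $\{1,\dots,d\}$, and $e_i$ is the $i$th unit vector. All the random variables that we introduce are independent.

At stage 2 a *capacity* $b\in[0,1]$ is fixed. At each stage $t=2,\dots,T-1$ one chooses $u_t\in\mathbb R^d$ with $\|u_t\|\le b$, and pays $\langle\eta_{t+1},u_t\rangle$ at the next stage. Since $\mathbb E\eta_t=0$, capacity is worthless in the true problem. In the SAA problem the best choice of the $u_t$ has total cost $-b\,\Gamma$, where

$$\Gamma:=\sum_{t=3}^T\|\bar\eta_t\|_1$$

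and a bar denotes a sample mean.

Now let $y\in[0,1]$ be a first-stage variable. Impose $b\ge y$, and charge a price $\beta>0$ per unit of capacity. The true cost of $y$ is $\beta y$, whereas its SAA cost is

$$\min_{y\le b\le1}b(\beta-\Gamma)=\beta-\Gamma\qquad\text{whenever }\Gamma\ge\beta.\tag{5}$$

So the SAA problem is *exactly indifferent* to a decision that matters in the true problem. The following lemma, proved in Appendix A, shows how large $\beta$ may be.

**Lemma 1** *With probability at least $1-\alpha/2$, we have $\Gamma\ge c\sum_{t=3}^T\sqrt{d/(d+N_t)}$. In particular, if $n\ge4$ and $d=n-3$, then $\Gamma\ge c\,s_3(\mathbf N)$ with this probability.*

To put the examples in the form (1)–(2), we copy from stage to stage the variables that are needed later, and record each stage cost in one extra coordinate. When $\epsilon\le1$, the sets $\mathcal X_t$, $t\ge2$, can be taken to be boxes with sides at most $8$, and $D_1\le1$. The formulas for $Q_t$ given below show that (C3) holds with $L_t=3$. Each $X_t(\cdot,\xi_t)$ has a finite domain or a polyhedral graph, so it is continuous on its domain [18]. Hence the examples belong to the class with $M=24$. Other values of $M$ are reached by scaling the costs, $\epsilon$ and $\delta$. In the constructions we therefore assume $M=24$ and $\epsilon\le1$.

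**Theorem 1** *Let $T\ge3$, $n\ge4$ and $0\le\delta<\epsilon\le M/24$. Let $\mathcal T$ be any finite set of trees satisfying*

$$M\,s_3(\mathbf N)\ge C(\epsilon-\delta).\tag{6}$$

*For every function $\pi:\mathcal T\to[0,1]$ there is an instance in $\mathcal C(T,n,M)$ such that*

$$|p_{\mathbf N}(\epsilon,\delta)-\pi(\mathbf N)|\le\alpha\qquad\text{for all }\mathbf N\in\mathcal T.$$

*If $\delta=0$, the instance can be taken to be linear.*

**Proof:** Put $\gamma:=\epsilon-\delta$. Let $\bar N$ be the largest coordinate of a tree in $\mathcal T$, and take an integer $m\ge4T\bar N^2/\alpha$. Choose disjoint $m$-element sets $A_2,\dots,A_T\subset(0,1/T)$ whose union is linearly independent over $\mathbb Q$. Give $\xi_t$ a component $\zeta_t$ that is uniform on $A_t$, and put

$$\hat z:=\sum_{t=2}^T\bar\zeta_t,\qquad z^*:=\mathbb E\hat z\in(0,1).$$

Let $E$ be the event that, within each stage, the sampled values of $\zeta_t$ are distinct. Then $\mathbb P(E^c)\le\alpha/4$.

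Let $\mathcal Z_{\mathbf N}$ be the set of values that $\hat z$ can take on $E$. By linear independence, such a value determines the set of sampled points at each stage. Hence the sets $\mathcal Z_{\mathbf N}$ are pairwise disjoint and have at least $m$ elements each. Moreover, given $E$, the variable $\hat z$ is uniform on $\mathcal Z_{\mathbf N}$.

Put $\mathcal Z:=\{0\}\cup\bigcup_{\mathbf N\in\mathcal T}\mathcal Z_{\mathbf N}$. Choose labels $\ell:\mathcal Z\to\{0,1\}$ such that $\ell(0)=0$ and the proportion of zero labels in $\mathcal Z_{\mathbf N}$ is within $1/m$ of $\pi(\mathbf N)$.

The first-stage decision is $(y,w,q)$, with

$$X_1:=\{x(z):=(\ell(z),z,z^2/2):z\in\mathcal Z\},\qquad F_1:=\delta y+\gamma q.$$

Add the device with $d=n-3$, constraint $b\ge y$ and price $2\gamma$. At each stage $t\ge2$ charge also $-\gamma w\zeta_t$. The later states consist of $b$, $w$, $u_t$ and the cost coordinate, so they have dimension $n$. With $\zeta_t^+:=\zeta_t+\sum_{s>t}\mathbb E\zeta_s\in(0,1)$, we have

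$$Q_2=2\gamma y-\gamma w\zeta_2^+,\qquad Q_t=\langle\eta_t,u_{t-1}\rangle-\gamma w\zeta_t^+\quad(t\ge3).$$

Therefore

$$f(x(z))=(\epsilon+\gamma)\ell(z)+\tfrac\gamma2(z-z^*)^2-\tfrac\gamma2(z^*)^2 .$$

Since $f(x(0))=0$, we have $-\gamma(z^*)^2/2\le v^*\le0$. A point with label $0$ thus has $f-v^*\le\gamma/2$, and a point with label $1$ has $f-v^*\ge\epsilon+\gamma/2$. So $S^\epsilon$ consists of the points with label $0$.

By (6) and Lemma 1, $\Gamma\ge2\gamma$ with probability at least $1-\alpha/2$. On this event, (5) gives

$$\hat f_{\mathbf N}(x(z))=\delta\,\ell(z)+\tfrac\gamma2(z-\hat z)^2+K,$$

where $K$ does not depend on $z$. Suppose that $E$ also occurs, so that $\hat z\in\mathcal Z$.

If $\ell(\hat z)=0$, then $\hat v_{\mathbf N}=K$ and every point with label $1$ has value greater than $K+\delta$. The method succeeds. If $\ell(\hat z)=1$, then $x(\hat z)$ has value $K+\delta\le\hat v_{\mathbf N}+\delta$, and the method does not succeed. It follows that

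$$|p_{\mathbf N}(\epsilon,\delta)-\pi(\mathbf N)|\le\frac\alpha2+\mathbb P(E^c)+\frac1m\le\alpha .$$

Finally, let $\delta=0$ and replace $X_1$ by its convex hull. The function $f$ is affine there, and so is $\hat f_{\mathbf N}$ when $\Gamma\ge2\gamma$. On the events above, $x(\hat z)$ is still the unique SAA solution, so the conclusion is unchanged. $\square$

Theorem 1 complements Proposition 1. If $N_2\ge N_3$, then $s_2\le2s_3$. For such trees, success is guaranteed when $Ms_3(\mathbf N)\le c(\epsilon-\delta)$, and anything can happen when $Ms_3(\mathbf N)\ge C(\epsilon-\delta)$. For instance, a three-stage linear program can succeed precisely when $N_2+N_3$ is prime, for all $N_2,N_3\le c\,nM^2/\epsilon^2$.

We can also measure how much the words "for all $\mathbf N'\ge\mathbf N$" contribute to Definition 1.

**Corollary 1** *Let $T\ge3$, $n\ge4$ and $0\le\delta<\epsilon\le cM$. There is an instance $\mathcal P\in\mathcal C(T,n,M)$ for which the tree with a single scenario is safe, and yet*

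$$N(\epsilon,\delta,\alpha;\mathcal P)\ge\left(\frac{c\,nM^2T^2}{(\epsilon-\delta)^2}\right)^{T-2}.$$

**Proof:** Write (6) as $s_3(\mathbf N)\ge\tau$, where we may assume $\tau\le1/2$. Put $K:=\big(n(T-2)^2/(2\tau^2)\big)^{T-2}$. Let $\mathcal T$ consist of the trees with $s_3\ge\tau$ and at most $2K$ scenarios. It contains $(1,\dots,1)$. Apply Theorem 1 with $\pi=1$ at this tree and $\pi=0$ elsewhere.

Suppose that $\mathbf N$ has the property in Definition 1 and at most $K$ scenarios. Then $(2N_2,N_3,\dots,N_T)$ is safe, so it is not in $\mathcal T$. Hence $s_3(\mathbf N)<\tau$. This forces $N_t>n$ for $t\ge3$, and then $\sum_{t\ge3}\sqrt{n/(2N_t)}<\tau$. The arithmetic-geometric mean inequality gives $\prod_{t\ge3}N_t>K$, a contradiction. $\square$

By Proposition 1, the sample complexity never exceeds the same expression with $C$ in place of $c$ and exponent $T-1$. So the gap in Corollary 1 is the whole worst-case estimate, except for the factor contributed by one stage.

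## 4 The Number of Reversals

In the proof of Theorem 1, success and failure are separated by tiny differences in the SAA objective. Definition 2 asks for a margin $\delta$, and we now show that this limits the oscillations.

It is classical that $\mathbb E\hat v_N$ increases with $N$ in static problems [7, 9]; see [15] for the multistage inequality $\mathbb E\hat v_{\mathbf N}\le v^*$. The next theorem keeps track of the slack in that argument.

**Theorem 2** *For every instance in $\mathcal C(T,n,M)$, $T\ge2$, and all trees $\mathbf N\le\mathbf N'$,*

$$\delta\,\big[p_{\mathbf N}(\epsilon,\delta)-p_{\mathbf N'}(\epsilon,0)\big]_+\le\mathbb E\hat v_{\mathbf N'}-\mathbb E\hat v_{\mathbf N}.\tag{7}$$

**Proof:** Draw the sample of the tree $\mathbf N'$. At each stage, independently, keep a uniformly chosen subset of $N_t$ of the $N_t'$ indices. The retained observations form a sample for the tree $\mathbf N$.

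Let $\mathbb E'$ denote expectation over the subsets, with the large sample fixed. Let $\hat{\mathcal Q}_t$ and $\hat{\mathcal Q}'_t$ be the cost-to-go functions of the small and the large tree. We claim that $\mathbb E'\hat{\mathcal Q}_t\le\hat{\mathcal Q}_t'$. This is trivial for $t=T+1$. The subset of stage $t$ is independent of $\hat{\mathcal Q}_{t+1}$ under $\mathbb E'$, so backward induction gives

$$\mathbb E'\hat{\mathcal Q}_t(x)=\frac1{N_t'}\sum_{j=1}^{N_t'}\mathbb E'\inf_{x_t\in X_t(x,\xi_t^j)}\{F_t(x_t,\xi_t^j)+\hat{\mathcal Q}_{t+1}(x_t)\}\le\hat{\mathcal Q}'_t(x).$$

In particular, $\mathbb E'\hat f_{\mathbf N}\le\hat f_{\mathbf N'}$ on $X_1$.

Let $x'$ maximize $f$ over $\hat S^0_{\mathbf N'}$, chosen as a measurable function of the large sample [12, Theorem 14.37]. Then

$$\mathbb E\hat f_{\mathbf N}(x')\le\mathbb E\hat v_{\mathbf N'},\qquad\mathbb P[x'\in S^\epsilon]=p_{\mathbf N'}(\epsilon,0).$$

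The event $G:=[\hat S^\delta_{\mathbf N}\subseteq S^\epsilon]\cap[x'\notin S^\epsilon]$ has probability at least $p_{\mathbf N}(\epsilon,\delta)-p_{\mathbf N'}(\epsilon,0)$. On $G$, the point $x'$ is not a $\delta$-solution for the small tree. Hence $\hat f_{\mathbf N}(x')\ge\hat v_{\mathbf N}+\delta\mathbf 1_G$ always holds, and taking expectations proves (7). $\square$

Every reversal therefore removes at least $(1-2\alpha)\delta$ from the bias $v^*-\mathbb E\hat v_{\mathbf N}$. Up to constants, this is the only further obstruction.

**Theorem 3** *Let $T\ge3$, $n\ge4$ and $0\le\delta<\epsilon\le cM$. With the convention $1/0=\infty$, put*

$$H:=\min\left\{\frac{nM^2T^2}{\epsilon^2},\ \left(\frac{nM^2T^2}{\delta^2}\right)^{1/3},\ \frac{MT}\delta\right\}.$$

*Then*

$$cH\le R_<\le CH,\qquad c\,\frac{MT}\delta\le R_\le\le C\,\frac{MT}\delta.$$

*Moreover, every assignment of the labels "safe" and "failing" to the trees $(N,\dots,N)$, $1\le N\le cH$, is realized by some instance in $\mathcal C(T,n,M)$.*

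**Proof:** *Upper bounds.* Consider a chain with $k\ge1$ reversals. By (7), $\mathbb E\hat v$ is nondecreasing along the chain and increases by at least $(1-2\alpha)\delta$ at each reversal. By (4), $k(1-2\alpha)\delta\le C_0MT$. This bounds $R_\le$, and gives the third term of $H$.

Now suppose that every coordinate increases at every step, so that all coordinates of $\mathbf N^i$ are at least $i$. Since $\mathbf N^{2k}$ is failing, (4) gives

$$1-\alpha\le\frac{C_0MT}{\epsilon}\sqrt{\frac n{2k}},$$

which yields the first term of $H$. Next, the pairs $(\mathbf N^{2i-1},\mathbf N^{2i})$ with $i\ge\lceil k/2\rceil$ number at least $k/2$, and all their coordinates are at least $k/2$. Hence

$$\frac k2(1-2\alpha)\delta\le C_0MT\sqrt{\frac{2n}k},$$

which yields the second term.

*Lower bounds.* Fix an integer $\bar N$ and labels $\ell:\{0,\dots,\bar N\}\to\{0,1\}$ with $\ell(0)=0$. Let $\xi_2$ be uniform on a finite set $\Xi$ with at least $\bar N^2/\alpha$ elements. As in the lower bounds for empirical risk minimization in [4], there will be a decision adapted to each possible sample.

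For each $A\subseteq\Xi$ with $\#A\le\bar N$, choose a distinct number $w_A\in[0,1]$ and put

$$x_A:=(\ell(\#A),w_A),\qquad g_A(\xi_2):=\frac{1+\mathbf 1_A(\xi_2)}2-\frac{\#A}{4\bar N}\in[0,1].$$

Let $X_1$ be the set of the points $x_A=(y,w_A)$, and let $F_1:=0$. At stage 2 one chooses $a\in[y,1]$, pays $2\epsilon a$, and receives the capacity

$$b=\tfrac12\big(a+g_A(\xi_2)\big)$$

in the device with $d=n-3$. All states have dimension at most $n$. We have $Q_2=2\epsilon y$ and $Q_t=\langle\eta_t,u_{t-1}\rangle$ for $t\ge3$. Thus $v^*=0$ and $f(x_A)=2\epsilon\,\ell(\#A)$.

Take a tree with $N_2\le\bar N$. With probability at least $1-\alpha/2$, the sample of $\xi_2$ is a set $B$ of $N_2$ distinct points. If also $\Gamma\ge4\epsilon$, then $a=1$ is optimal in the SAA problem for either value of $y$, and

$$\hat f_{\mathbf N}(x_A)=2\epsilon-\frac\Gamma2-\frac\Gamma2\left(\frac12+\frac{\#(A\cap B)}{2N_2}-\frac{\#A}{4\bar N}\right).$$

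Consequently, for $A\ne B$,

$$\hat f_{\mathbf N}(x_A)-\hat f_{\mathbf N}(x_B)=\frac\Gamma2\left[\Big(\frac1{2N_2}-\frac1{4\bar N}\Big)\#(B\setminus A)+\frac{\#(A\setminus B)}{4\bar N}\right]\ge\frac\Gamma{8\bar N}.$$

By Lemma 1, if

$$s_3(\mathbf N)\ge C\max\{\epsilon,\bar N\delta\},\tag{8}$$

then $\hat S_{\mathbf N}^\delta=\hat S^0_{\mathbf N}=\{x_B\}$ with probability at least $1-\alpha$. Such a tree is safe when $\ell(N_2)=0$ and failing when $\ell(N_2)=1$.

For $\mathbf N=(N,\dots,N)$ with $N\le\bar N$, we have $s_3(\mathbf N)\ge cT\min\{1,\sqrt{n/\bar N}\}$. So (8) holds for $\bar N=\lfloor cH\rfloor$, provided $\epsilon\le cM$. This proves the last assertion. Alternating labels give the lower bound for $R_<$, since $\bar N\ge2$ when $\epsilon/M$ is small enough.

For $\mathbf N=(N,1,\dots,1)$ we have $s_3(\mathbf N)\ge cT$. So (8) holds for $\bar N=\lfloor cT/\delta\rfloor$, and for every $\bar N$ when $\delta=0$. This gives the lower bound for $R_\le$. $\square$

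Let us read the result for the choice $\delta=\epsilon/2$ of [16], with $n\le MT/\epsilon$. Success is guaranteed once every stage has about $N^*:=nM^2T^2/\epsilon^2$ observations. Before that, it can be lost and regained about $(N^*)^{1/3}$ times, and no more. Solving the SAA problem more accurately allows more reversals, up to the order $N^*$ itself when $\delta\le\epsilon/N^*$.

The instance just constructed is not convex. It exploits the fact that (C3) restricts only the *true* value functions. The next theorem, proved in Appendix B, shows that the exponent does not depend on this feature.

**Theorem 4** *There is an integer $\Lambda$, depending only on $\alpha$, with the following property. Let $T\ge3$ and $0<\delta<\epsilon\le M/24$. Let $J=2^{m-1}$, where $m$ is a positive integer, satisfy*

$$J\le c\min\{(MT/\epsilon)^2,\ (MT/\delta)^{2/3}\}.\tag{9}$$

*Then every assignment of the labels "safe" and "failing" to the trees $(N,\dots,N)$, $\Lambda J<N\le\Lambda J+J$, is realized by a linear instance in $\mathcal C(T,m+5,M)$ with $X_1=[0,1]$.*

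For $\delta=\epsilon/2$ and small $\epsilon$, this gives at least $c(MT/\epsilon)^{2/3}$ reversals in dimension $O(\log(MT/\epsilon))$. By Theorem 3, this is optimal up to a factor $\log^{1/3}(MT/\epsilon)$.

## 5 Concluding Remarks and Future Work

Below the usual sample size estimate, the success of one tree implies nothing about the success of another. If a margin $\delta$ is required, the bias of the SAA optimal value acts as a budget for reversals, and there are instances that spend it at the fastest possible rate.

Three questions remain open. First, our upper bounds hold for $T=2$, but our constructions need a recourse decision followed by further randomness, so we do not claim sharpness for two-stage problems. Second, Theorem 4 uses logarithmic dimension, and we do not know the right exponent for linear programs of fixed dimension. Third, we have treated only identical conditional sampling, and not trees with an independent sample at each node.

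# Appendices

## Appendix A - Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1:** For $x\in\mathcal X_{t-1}$ put

$$Y_t(x):=\frac1{N_t}\sum_{j=1}^{N_t}Q_t(x,\xi_t^j)-\mathcal Q_t(x),\qquad O_t:=\sup Y_t-\inf Y_t.$$

Backward induction in (2), as in [10, Appendix B], gives

$$\sum_{t=2}^T\inf Y_t\le\hat f_{\mathbf N}-f\le\sum_{t=2}^T\sup Y_t\quad\text{on }X_1.\tag{10}$$

By (C3), $O_t\le2M$. By Hoeffding's lemma, $Y_t(x)-Y_t(x')$ is sub-Gaussian with parameter $L_{t-1}\|x-x'\|/\sqrt{N_t}$. The set $\mathcal X_{t-1}$ can be covered by $(1+2D_{t-1}/r)^n$ balls of radius $r$ centered in it. Dudley's entropy inequality [17, Section 8.1] then gives

$$\mathbb EO_t\le C_1\frac{L_{t-1}}{\sqrt{N_t}}\int_0^{D_{t-1}}\sqrt{n\log(1+2D_{t-1}/r)}\,dr\le C_2M\sqrt{\frac n{N_t}},$$

with absolute constants $C_1$ and $C_2$. Combining the two bounds, $\sum_t\mathbb EO_t\le C_0Ms_2(\mathbf N)$.

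For a fixed $x$ we have $\inf Y_t\ge Y_t(x)-O_t$ and $\mathbb EY_t(x)=0$. So (10) gives $\mathbb E\hat v_{\mathbf N}\ge v^*-\sum_t\mathbb EO_t$.

The sample of stage $t$ is independent of $\hat{\mathcal Q}_{t+1}$, and the expectation of an infimum is at most the infimum of the expectations. By induction $\mathbb E\hat f_{\mathbf N}\le f$, and hence $\mathbb E\hat v_{\mathbf N}\le v^*$.

Finally, by (10), every $x\in\hat S^\delta_{\mathbf N}$ satisfies $f(x)-v^*\le\delta+\sum_tO_t$. Markov's inequality completes the proof. $\square$

**Proof of Lemma 1:** We use the following fact twice. If $V_i\ge0$ are random variables and $a_i\ge0$ are numbers with $\mathbb P[V_i<a_i]\le\theta$ for all $i$, then

$$\mathbb P\Big[\sum_iV_i<\tfrac12\sum_ia_i\Big]\le2\theta.\tag{11}$$

This is Markov's inequality for $\sum_ia_i\mathbf 1[V_i<a_i]$.

Fix a stage with $N$ observations. Let $\nu_i$ be the number of observations with $I=i$. Given these counts, $N\bar\eta_i$ is a sum of $\nu_i$ independent uniform variables on $[-1,1]$. Ball's theorem [1] states that hyperplane sections of a unit cube have volume at most $\sqrt2$. It gives

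$$\mathbb P\big[\,|N\bar\eta_i|<\theta\sqrt{\nu_i}\ \big|\ \nu\,\big]\le2\theta.$$

By (11) and Jensen's inequality with weights $\nu_i/N$, with probability at least $1-4\theta$,

$$\|\bar\eta\|_1\ge\frac\theta{2N}\sum_i\sqrt{\nu_i}\ge\frac\theta2\Big(\frac1N\sum_i\nu_i^2\Big)^{-1/2}.$$

The quantity in parentheses has mean at most $(d+N)/d$. By Markov's inequality, with probability at least $1-5\theta$,

$$\|\bar\eta\|_1\ge\tfrac12\theta^{3/2}\sqrt{d/(d+N)}.$$

Now apply (11) to the sum over the stages, and take $\theta=\alpha/20$. The last assertion follows from $n-3\ge n/4$. $\square$

## Appendix B - Proof of Theorem 4

The idea is that the empirical frequencies of a geometric distribution reveal the sample size, with a gap of order $1/N$. A family of tangent planes, as in a proper scoring rule [13], turns this gap into a difference of costs.

Choose $\Lambda$ so that $17/\Lambda+\Lambda^{-1/2}\le\alpha/4$. Put

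$$\mathcal I:=\{\Lambda J+1,\dots,\Lambda J+J\},\qquad h:=J^{-1/2},\qquad\rho:=\frac1{8(\Lambda+1)J}\le h.$$

Let $\ell:\mathcal I\to\{0,1\}$ be the assignment, with $0$ meaning safe.

For $t\ge3$, give $\xi_t$ a component $\zeta_t\in\mathbb R^m$ that equals $e_i$ with probability $\mu_i:=2^{-i}$, $i=1,\dots,m$, and equals $0$ otherwise. With $N$ observations, $\hat z_t:=\bar\zeta_t-\mu$ belongs to

$$\mathcal Z_N:=\Big\{k/N-\mu:\ k\in\mathbb Z_+^m,\ \textstyle\sum_ik_i\le N\Big\}.$$

Call a point $\hat z\in\mathcal Z_N$ *typical* if

$$|\hat z|\le h,\qquad \hat z_1\ne0,\qquad|\hat z_i|\le\mu_i/2\quad\text{for all }i.$$

Let $N\in\mathcal I$. By Chebyshev's inequality, the first condition fails with probability at most $J/N\le1/\Lambda$. The third fails with probability at most $\sum_i4\cdot2^i/N\le16/\Lambda$. The second fails with probability at most $N^{-1/2}\le\Lambda^{-1/2}$, by the bound on the central binomial coefficient. So each $\hat z_t$ is typical with probability at least $1-\alpha/4$.

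**Claim:** *A typical $\hat z\in\mathcal Z_N$ is at distance at least $\rho$ from the origin and from $\mathcal Z_{N'}$, for every $N'\in\mathcal I\setminus\{N\}$.*

For the origin, note that $|\hat z_1|\ge1/(2N)\ge\rho$. Next, write $\hat z=k/N-\mu$ and $N'=N+j$, where $1\le|j|<2^{m-1}$. Choose $i\le m$ with $1/4<|j|\mu_i\le1/2$. By typicality, $1/8<|j|k_i/N\le3/4$. For every integer $k_i'$ we then have

$$\Big|\frac{k_i}N-\frac{k_i'}{N'}\Big|=\frac1{N'}\Big|k_i-k_i'+\frac{jk_i}N\Big|\ge\frac1{8N'}\ge\rho,$$

which proves the claim.

We now define the instance. Put

$$\varphi(z):=\sqrt{h^2+|z|^2},\qquad v(z):=-\nabla\varphi(z),\qquad q(z):=h-h^2/\varphi(z).$$

Then $|v(z)|\le1$, $0\le q(z)\le1$, $v(0)=0$ and $q(0)=0$. Let $\Pi$ be the convex hull of the points

$$(\ell(N),v(z),q(z))\quad(N\in\mathcal I,\ z\in\mathcal Z_N),\qquad(0,v(0),q(0)),\qquad(1,v(0),q(0)).$$

The first-stage decision is $y\in[0,1]$, with $F_1:=0$. Add the device of Section 3 with $d=1$, constraint $b\ge y$ and price $3\epsilon$. In addition, at each stage $t=2,\dots,T-1$ one chooses $(v_t,q_t)$ with $(y,v_t,q_t)\in\Pi$. One pays $q_t$ at once and $\langle\zeta_{t+1}-\mu,v_t\rangle$ at the next stage.

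This is a linear instance. Its states consist of $y,b,u_t,v_t,q_t$ and the cost coordinate, so they have dimension $m+5$. Since $(y,0,0)\in\Pi$ and $q\ge0$ on $\Pi$, we have

$$Q_2=3\epsilon y,\qquad Q_t=\eta_tu_{t-1}+\langle\zeta_t-\mu,v_{t-1}\rangle\quad(t\ge3).$$

In particular $f(y)=3\epsilon y$ and $v^*=0$.

Fix $N\in\mathcal I$ and $\mathbf N=(N,\dots,N)$. By (9) and Lemma 1, $\Gamma\ge3\epsilon$ with probability at least $1-\alpha/2$. On this event, (5) gives

$$\hat f_{\mathbf N}(y)=3\epsilon-\Gamma+\sum_{t=3}^T\psi_t(y),\qquad\psi_t(y):=\min\{q+\langle\hat z_t,v\rangle:(y,v,q)\in\Pi\}.$$

A direct computation shows that

$$q(z)+\langle\hat z,v(z)\rangle=h-\varphi(\hat z)+B(\hat z,z),$$

where, with $g:=z-\hat z$,

$$B(\hat z,z):=\varphi(\hat z)-\varphi(z)+\langle\nabla\varphi(z),g\rangle=\int_0^1\tau\,\big\langle\nabla^2\varphi(\hat z+\tau g)g,g\big\rangle\,d\tau\ge0.$$

The generator of $\Pi$ associated with $N$ and $\hat z_t$ has label $\ell(N)$ and $B=0$. So $\psi_t$ is minimized at $y=\ell(N)$, whether or not $\hat z_t$ is typical.

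Suppose that $\hat z_t$ is typical. By the claim, every generator with the opposite label has $|g|\ge\rho$. On the ball $|z|\le2h$ we have $\nabla^2\varphi\succeq(h^2/\varphi^3)I\succeq I/(12h)$. Restricting the integral to $\tau\le\rho/|g|$ gives $B\ge\rho^2/(24h)$ for all these generators. A point of $\Pi$ with first coordinate $y$ puts total weight $|y-\ell(N)|$ on them. Hence

$$\psi_t(y)-\psi_t(\ell(N))\ge\frac{\rho^2}{24h}\,|y-\ell(N)|.$$

By Markov's inequality, at least half of the points $\hat z_3,\dots,\hat z_T$ are typical with probability at least $1-\alpha/2$. So, with probability at least $1-\alpha$,

$$\hat f_{\mathbf N}(y)-\hat f_{\mathbf N}(\ell(N))\ge\frac{(T-2)\rho^2}{48h}\,|y-\ell(N)|\ge3\delta\,|y-\ell(N)|\qquad\text{for all }y\in[0,1].$$

The last inequality follows from (9), because $\rho^2/h$ equals $J^{-3/2}$ times a constant that depends only on $\alpha$.

If $\ell(N)=0$, every $\delta$-solution has $y\le1/3$ and hence $f(y)\le\epsilon$, so the tree is safe. If $\ell(N)=1$, the unique exact solution is $y=1$, with $f(1)=3\epsilon$, so the tree is failing. $\square$
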